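## STRICTLY FEASIBLE SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

We show that a semidefinite program with rational data and finite optimal value can be converted, in polynomial time, into a symmetric dual pair of semidefinite programs which are both strictly feasible and have exactly that value. No constraint qualification is assumed, and the value need not be attained. A convex program built from square roots of positive semidefinite quadratic forms, that is, a second-order cone program, is converted into a pair of the same kind. The proof rests on a weighted form of the Goldman-Tucker theorem which holds for every subspace of symmetric matrices.

### 1. INTRODUCTION

The model for symmetric duality is linear programming, where two problems of the same form, each the dual of the other, have optimal solutions and equal values as soon as one has a finite value. Mond and Schechter [10] gave symmetric dual pairs containing support functions, the leading case being $\sqrt{x^TBx}$. Their strong duality theorems need a nonsingular Hessian. When the kernel is bilinear the Hessian vanishes, and a single square root can then destroy the conclusion (see section 5). For such problems, and for semidefinite programs generally, the usual substitute is strict feasibility of both members of the pair.

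Two remedies are known when strict feasibility fails. Facial reduction [3] restores it, but the faces must first be found and they may be irrational. On these lines Lourenço, Muramatsu and Tsuchiya [9] solve any semidefinite program by a sequence of calls to an oracle which returns exact solutions of strictly feasible pairs. The other remedy is Ramana's dual [12, 14], which can be written down in polynomial time and attains any finite primal value. It has no gap with its own ordinary dual [13], and Hu [6], answering a question of Pólik and Terlaky [11], has given an exact dual within second-order cone programming. These extended duals do not, however, provide a strictly feasible pair.

In this paper we obtain both advantages together. From a problem with rational data and finite value we write down in polynomial time, without solving anything, a strictly feasible symmetric pair with the same value (Theorem 3). For real data the same formulas work once a single parameter is large enough, as in the big-$M$ method of linear programming. The result concerns exact representation. The solutions of the new pair may be doubly exponentially large, and no polynomial time algorithm for semidefinite programming is claimed.

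The main step (Theorem 1) attaches to each subspace of symmetric matrices a unique weighted flag, which takes the place of strict complementarity and is determined by nondegenerate equations. The weights are rates of the kind estimated in [15, 16], and the use of uniqueness is modelled on Kempf [7]. We also borrow the passage from an error bound to an exact penalty [4], the replacement of infinitesimals by repeated squares [8], and the idea of doing arithmetic inside a semidefinite program and subtracting by duality [17].

We begin by fixing the form of the problems. Let $K_1$ and $K_2$ be the cones of positive semidefinite matrices in two spaces of block diagonal symmetric matrices, with the trace inner product. Blocks of order one give linear inequalities.

**Problem (P)**

$$\text{minimise } \langle c,x\rangle\quad\text{subject to}\quad Ax-b\in K_2,\quad x\in K_1 .$$

**Problem (D)**

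$$\text{maximise } \langle b,y\rangle\quad\text{subject to}\quad c-A^Ty\in K_1,\quad y\in K_2 .$$

Any semidefinite program takes the form (P) if equations are written as pairs of inequalities and free variables as differences. A problem is *strictly feasible* if at some point both its constraints hold with positive definite matrices. The *format* of (P) is the list of its block orders, and its *data* are the entries of $A,b,c$. Unless data are mentioned, "polynomial" size or time means polynomial in the sum of the block orders.

We call a construction *uniform* if from the format alone it produces, in polynomial time, a new format and new data. The new data are to be rational polynomials of bounded degree in the old data and a parameter $M$. The new block orders are to be one, two, or orders occurring in the old format.

Two standard facts will be used [2]. The *theorem of the alternative* says that a subspace of block diagonal symmetric matrices contains no nonzero positive semidefinite matrix if and only if its orthogonal complement contains a positive definite one. The *conic duality theorem* says that if one of (P), (D) is strictly feasible and has finite value, then the other attains that value.

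We shall also use semialgebraic choice, the Puiseux expansion of a semialgebraic function of one variable, and the following form of quantifier elimination [1, Theorem 14.16]. Suppose that a formula over the reals has two blocks of quantifiers and at most $k$ variables, and that its polynomials have integer coefficients, with degrees and bit lengths at most $k$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and bit lengths at most $2^{k^{O(1)}}$. Only this bound is needed, and no elimination is carried out.

### 2. A SYMMETRIC COMPLEMENTARITY THEOREM

Let $L$ be an $m$-dimensional subspace of the symmetric matrices of order $n$. A *weighted basis* is an invertible matrix $G$, with columns $g_i$, together with weights $\lambda_i\in[0,1]$. Put
$$V_\alpha=\operatorname{span}\{g_i:\lambda_i\le\alpha\}.$$
Give the position $(i,j)$ the weight $\lambda_i+\lambda_j$. The *level* of $X\in L$ is the least weight of a nonzero entry of $G^TXG$, the level of $0$ being $\infty$. The *initial part* of $X$ is obtained from $G^TXG$ by replacing all entries of larger weight by zero. Let $L_0$ be the span of the initial parts.

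If we list the positions by increasing weight and bring a basis of $G^TLG$ to echelon form, we get a basis $X_1,\dots,X_m$ of $L$ whose initial parts are independent. We call such a basis *reduced*. Its initial parts form a basis of $L_0$. Let $T=\operatorname{diag}(t^{-\lambda_i})$ and let $\nu_k$ be the level of $X_k$. Then $t^{\nu_k}TG^TX_kGT$ tends to the initial part of $X_k$, so that, as subspaces,

$$TG^TLGT\to L_0\qquad(t\to\infty).\tag{1}$$

We are interested in weighted bases with the following property.

**Hypothesis (H)**

1. Some matrix in $L_0$ has a positive definite principal submatrix on $\{i:\lambda_i>0\}$.
2. Some matrix in $L_0^\perp$ has a positive definite principal submatrix on $\{i:\lambda_i<1\}$.

A condition on an empty index set is regarded as satisfied.

**THEOREM 1.** (Weighted complementarity) *Every subspace $L$ has a weighted basis satisfying hypothesis (H). The weights are rational, and the subspaces $V_\alpha$ are the same for all such bases.*

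**PROOF:** For $t\ge1$ put
$$\Omega_t=\{X\in L:-I\preceq X\preceq t^2I\},\qquad \|u\|_t^2=\max_{X\in\Omega_t}u^T(I+X)u .$$
Then $\|\cdot\|_t$ is a norm, semialgebraic in $(t,u)$ and nondecreasing in $t$, and $|u|\le\|u\|_t\le2t|u|$. We write $\asymp$ when a ratio lies between positive constants for all large $t$. We shall show that some weighted basis with rational weights satisfies

$$\Big\|\sum_i c_ig_i\Big\|_t\asymp\max_i|c_i|\,t^{\lambda_i}\quad\text{uniformly in }c,\tag{2}$$

and that (2) is equivalent to (H). This is enough, since (2) gives $V_\alpha=\{u:\|u\|_t=O(t^\alpha)\}$.

*Existence.* For fixed $u\ne0$ we have $\|u\|_t\asymp t^{\lambda(u)}$ with $\lambda(u)\in[0,1]$ rational. Choose a basis $g_i$ adapted to the nested subspaces $\{u:\|u\|_t=O(t^\alpha)\}$ and put $\lambda_i=\lambda(g_i)$. The upper bound in (2) follows from the triangle inequality.

For the lower bound fix $i$, and choose semialgebraically a vector $u(t)$ which maximises the coordinate $c_i$ subject to $\|u\|_t\le1$. It is bounded, so
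$$u(t)=\tilde u(t)+O(t^{-1}),\qquad \tilde u(t)=\sum_q t^{-q}u_q ,$$
where the sum is over finitely many $q\in[0,1)$. Then $\|\tilde u(t)\|_t=O(1)$. By monotonicity $\|\tilde u(2^jt)\|_t=O(1)$ for each fixed $j\ge0$. Inverting the Vandermonde matrix $(2^{-jq})$ we get $t^{-q}\|u_q\|_t=O(1)$, that is, $u_q\in V_q$. Hence the $i$th coordinate of $u_q$ vanishes when $q<\lambda_i$, and that of $u(t)$ is $O(t^{-\lambda_i})$. This proves (2).

*A dominating matrix.* For $k=1,\dots,m$ choose a nonzero linear function $\phi_k$ on $L$ which vanishes at $Y_1,\dots,Y_{k-1}$, and let $Y_k$ maximise $|\phi_k|$ on $\Omega_t$. The $Y_k$ form a basis of $L$. Put

$$X(t)=\frac1{2m}\sum_kY_k\in\tfrac12\Omega_t ,\tag{3}$$

with $X(t)=0$ if $m=0$. Suppose $X=\sum c_kY_k\in\Omega_t$. Applying $\phi_k$ gives $|c_k|\le1+\sum_{l>k}|c_l|$, so $|c_k|\le2^{m-1}$. Since $I$ and $\pm Y_k$ are all $\preceq Y_k+2I$, there is a constant $\kappa$, depending only on $m$, such that

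$$I+X\preceq\kappa\,(I+X(t))\quad\text{for all }X\in\Omega_t .\tag{4}$$

In particular $u^T(I+X(t))u\asymp\|u\|_t^2$ uniformly in $u$.

*Equivalence.* Replacing $L$ by $G^TLG$ replaces $\|Gc\|_t$ by a norm equivalent to it uniformly in $t$. We may therefore take $G=I$. Let $I_0=\lim T^2$.

Call $W\in L_0$ *liftable* if $I_0+W\succ0$ and the principal submatrix of $W$ on $\{i:\lambda_i=1\}$ is $\prec I$. By (1) there are $X_t\in L$ with $TX_tT\to W$. If $W$ is liftable then $X_t\in\Omega_t$ for large $t$. Indeed $T(I+X_t)T\to I_0+W$, while $X_t/t^2$ tends to the stated submatrix bordered by zeros.

Suppose (2) holds. By (4) the matrices $T(I+X(t))T$ lie between two positive multiples of $I$. A limit point $W$ of $TX(t)T$ therefore belongs to $L_0$ and has $I_0+W\succ0$, which gives the first part of (H). By (3), $W$ is liftable. If the second part failed, the theorem of the alternative would give a nonzero $Y\succeq0$ in $L_0$ whose rows of weight one vanish. Then $W+\rho Y$ would be liftable for every $\rho>0$, and so
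$$\liminf_{t\to\infty}t^{-2\lambda_i}\|g_i\|_t^2\ge\rho Y_{ii}\quad\text{for every }\rho>0 .$$
Since some $Y_{ii}$ is positive, this contradicts (2).

Conversely suppose (H) holds. A small positive multiple of the matrix in its first part is liftable, as a Schur complement shows. This gives the lower bound in (2). If the upper bound failed, there would be $t\to\infty$ and $X\in\Omega_t$ with $|TXT|\to\infty$. Now $TXT\succeq-I$, and its diagonal entries with $\lambda_i=1$ are at most one. A limit point of $TXT/|TXT|$ is thus a nonzero positive semidefinite matrix in $L_0$ whose rows of weight one vanish. It has positive inner product with the matrix in the second part of (H), which is impossible. □

The theorem is symmetric in $L$ and $L^\perp$. Taking complements in (1), we see that $G^{-T}$ with the weights $1-\lambda_i$ satisfies (H) for $L^\perp$, the two parts being interchanged.

EXAMPLE. Let $L$ consist of the matrices
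$$\begin{bmatrix}p&q&r\\ q&r&0\\ r&0&0\end{bmatrix}.$$
The positive semidefinite matrices in $L$ and in $L^\perp$ have rank at most one, so there is no strictly complementary pair. With $G=I$ and weights $(1,\tfrac12,0)$ we have $L_0=L$. The first part of (H) holds with $p=r=1$, $q=0$. The second holds with the matrix whose nonzero entries are $Y_{22}=2$, $Y_{33}=1$, $Y_{13}=Y_{31}=-1$.

Uniqueness has an infinitesimal consequence, on which everything that follows depends.

**LEMMA 1.** (Rigidity) *Suppose that (H) holds. Let $X_1,\dots,X_m$ be a reduced basis, let $0\neq X_0\in L$, and let $\nu_k$ be the level of $X_k$. Consider the equations*

$$(G'^TX_k'G')_{ij}=0\quad\text{whenever }\lambda_i+\lambda_j<\nu_k,\qquad k=0,\dots,m,\tag{5}$$

*in a matrix $G'$ and elements $X_k'$ of $L$. Let $Z$ be the linear space on which each column $g_i'$ lies in $V_{\lambda_i}$ and each $X_k'$ has level at least $\nu_k$. Then (5) holds on $Z$, and $Z$ is the kernel of the Jacobian of (5) at $(G,X_0,\dots,X_m)$.*

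**PROOF:** The first assertion is immediate, and shows that $Z$ lies in the kernel. Take $G=I$ and let $(E,\dot X_0,\dots,\dot X_m)$ be in the kernel. This means that

$$E^TX_k+X_kE+\dot X_k\ \text{ has no nonzero entry of weight less than }\nu_k .\tag{6}$$

Suppose that $\delta=\max\{\lambda_i-\lambda_j:E_{ij}\ne0\}$ is positive. Let $E'$ be the part of $E$ in the positions with $\lambda_i-\lambda_j=\delta$, and let $W_k$ be the initial part of $X_k$. The matrix $E^TX_k+X_kE$ has no nonzero entry of weight less than $\nu_k-\delta$, and its part of that weight is $E'^TW_k+W_kE'$. By (6) this part is either zero or the initial part of $-\dot X_k$. In both cases it lies in $L_0$.

Thus $W\mapsto E'^TW+WE'$ maps $L_0$ into itself, and $G_s=\exp(sE')$ satisfies $G_s^TL_0G_s=L_0$ for all real $s$. The span of the initial parts of $L_0$ is $L_0$ again. Hence every $G_s$, with the weights $\lambda_i$, satisfies (H) for the subspace $L_0$. By Theorem 1, $G_sV_\alpha=V_\alpha$, and so $E'V_\alpha\subset V_\alpha$ for all $\alpha$. This is impossible, since $E'$ has a nonzero entry with $\lambda_i>\lambda_j$.

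Therefore column $j$ of $E$ lies in $V_{\lambda_j}$. Then $E^TX_k+X_kE$ has no nonzero entry of weight less than $\nu_k$, and by (6) the same is true of $\dot X_k$. □

### 3. AN EXACT PENALTY PROBLEM

Let $S$ be the feasible set of problem (P) and let $\operatorname{ri}S$ be its relative interior. We say that rational data have *height* at most $\beta$, where $\beta\geq1$, if they can be written over a common denominator so that the denominator and all numerators have absolute value at most $2^\beta$. We shall construct a problem of the following form.

**Problem (Q)**

$$\text{minimise } \hat c^{\,T}u\quad\text{subject to}\quad \hat Au-\hat b\in\hat K,\quad u\ge0 .$$

**THEOREM 2.** (Exact penalty) *There is a uniform construction of a problem (Q), and of a linear map $\pi$ depending only on the format, such that if $S\ne\emptyset$ then the following hold for all sufficiently large $M$.*

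(a) *Problem (Q) is strictly feasible and its feasible set is bounded.*

(b) *If $u$ minimises either $\hat c^{\,T}u$ or $\hat c^{\,T}u+\langle c,\pi u\rangle$ on that set, then $\pi u\in\operatorname{ri}S$.*

*If the data are rational of height at most $\beta$, every $M\ge2^\beta$ is sufficiently large.*

The proof has three parts. We first describe a computation which finds the equations (5) and a solution of them. We then imitate this computation by one convex problem with large parameters. Finally we express the parameters in terms of $M$.

From now on $L$ is the space of matrices

$$\operatorname{diag}(\xi_0,\ x,\ Ax-\xi_0b).\tag{7}$$

We identify such a matrix with its coordinates $(\xi_0,x)\in R^m$. Then $S$ is the set of positive semidefinite elements of $L$ with $\xi_0=1$. The set $\Omega_t$ is compact and is defined by matrix inequalities, with the block orders of (7), which hold strictly at the origin.

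A *computation* is a fixed sequence of operations of the following kinds, the $z_i$ being numbers already obtained.

(i) Introduce a rational constant, one of the data, or $t$; or form $z_i\pm z_j$ or $z_iz_j$.

(ii) Form $\max(z_i,0)$, or form $1/z_i$, where $1/0$ means $0$.

(iii) Find the point of least norm among the maximisers on $\Omega_t$ of a linear function whose coefficients are among the $z_i$.

The product of the two numbers in (ii) is $1$ if $z_i>0$ and $0$ otherwise. Multiplication by such indicators replaces branching. Hence sorting and Gaussian elimination with pivoting are computations of polynomial length.

**LEMMA 2.** *From the format one can write down, in polynomial time, two computations and quadratic polynomials $f_j$ in a vector $w$. The vector $w$ has $x$ as a subvector, and the coefficients of the $f_j$ are affine in the data. If $S\neq\emptyset$, the following hold.*

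(a) *Certain specified results of the first computation have limits as $t\to\infty$. The second computation starts from these limits, uses neither $t$ nor (iii), and produces a point $w^*$ and numbers $h_j^*$. Each $h_j^*$ is either $-1$ or $1+|f_j(w^*)|$.*

(b) *Let $\mathcal J=\{j:h_j^*=-1\}$. There is a smooth manifold $Z^*$ through $w^*$ on which $x\in\operatorname{ri}S$ and $f_j=0$ for $j\in\mathcal J$, and there is $\sigma>0$ such that*

$$\sum_{j\in\mathcal J}|f_j(w)|\ge\sigma\operatorname{dist}(w,Z^*)\quad\text{for all }w\text{ near }w^* .\tag{8}$$

**PROOF:** The first computation finds the matrix $X(t)$ of (3), using (iii) twice for each $Y_k$. It then applies symmetric elimination to $(I+X(t))^{-1}$, always pivoting on the largest diagonal entry. This gives a matrix $G(t)$, with entries in $[-1,1]$ and determinant $\pm1$, such that
$$G(t)^T(I+X(t))G(t)=\operatorname{diag}(d_i(t)).$$
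The specified results are $G(t)$, $X(t)/t^2$ and the ratios $d_id_j/(d_id_j+d_kd_l)$. They are bounded semialgebraic functions of $t$, so they have limits.

Let $G=\lim G(t)$, which is invertible, and let $d_i\asymp t^{2\mu_i}$. Let $\lambda_i$ and $V_\alpha$ be as in Theorem 1. By (4), $\|g_i(t)\|_t\asymp t^{\mu_i}$, so (2) gives $g_i\in V_{\mu_i}$. Since the $g_i$ are independent, the $k$th smallest $\mu_i$ is at least the $k$th smallest $\lambda_i$. Computing $\det(I+X(t))$ from (2) and (4) gives $\sum\mu_i=\sum\lambda_i$. Hence the two lists agree up to order, and we number them so that $\lambda_i=\mu_i$. Then $G$ is adapted to the $V_\alpha$, so it satisfies (2) and (H). Moreover $\lambda_i+\lambda_j<\lambda_k+\lambda_l$ exactly when the corresponding ratio tends to zero.

Let $X_0=\lim X(t)/t^2$, a positive semidefinite element of $L$. By (2) and (4), $G^TX_0G$ is positive definite on the indices of weight one and zero elsewhere. If $X\in L$ and $0\preceq X\preceq I$, then $t^2X\in\Omega_t$, so (4) gives $X\preceq\kappa X_0$. Thus every positive semidefinite element of $L$ lies in the subspace of elements of level at least $2$, and every element of this subspace near $X_0$ is positive semidefinite. Since $S\ne\emptyset$, the coordinate $\xi_0$ of $X_0$ is positive.

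The second computation scales $X_0$ so that $\xi_0=1$. It sorts the positions by weight, finds a reduced basis $X_1,\dots,X_m$, and determines which triples $(i,j,k)$ occur in (5).

Let $w=(G',X_0',\dots,X_m',H_0,\dots,H_m)$, where the $H_k$ are square matrices and $(\xi_0,x)$ denotes the coordinates of $X_0'$. Let the $f_j$ be $\xi_0-1$, the entries of the $H_k-X_k'G'$, and the entries of the $G'^TH_k$. Let $w^*$ have components $G$, $X_k$, $X_kG$. Put $h_j^*=-1$ for the polynomials of the first two kinds, and for those of the third kind which correspond to (5). Put $h_j^*=1+|f_j(w^*)|$ for the rest.

Let $Z^*$ be a small neighbourhood of $w^*$ in the manifold defined by
$$(G',X'_0,\dots,X_m')\in Z,\qquad \xi_0=1,\qquad H_k=X_k'G'.$$
On it $x\in\operatorname{ri}S$, by what was shown about $X_0$. By Lemma 1 the $f_j$ with $j\in\mathcal J$ vanish on $Z^*$, and the kernel of their Jacobian at $w^*$ is the tangent space of $Z^*$. The Jacobian is therefore uniformly injective on the normal spaces of $Z^*$ near $w^*$. Taylor's formula at the point of $Z^*$ nearest to $w$ gives (8). □

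For the second part we use an ordered list of parameters $M_1,\dots,M_s$. A statement holds *eventually* if it holds for all large $M_s$, all $M_{s-1}$ large in terms of $M_s$, and so on, with $M_1$ large in terms of all the others. Limits are understood in the same sense. We call $M_1$ the largest parameter and $M_s$ the smallest.

Call a function *admissible* if it is given in the form

$$\Phi(z)=\sum_i\gamma_iz_i^2+\sum_j\omega_j\max_kq_{jk}(z),\qquad\gamma_i>0,\quad\omega_j>0.\tag{9}$$

Here each $q_{jk}$ is an affine function plus a sum of squares of linear forms, and $z$ ranges over a product of lines and copies of $\Omega_t$. Such a function is strongly convex and has a unique minimiser.

**LEMMA 3.** *From the format one can write down, in polynomial time, an expression $\Psi$ of the shape (9) whose variables include $w$. Its coefficients are sums of polynomially many monomials, of bounded degree in the data and with bounded integer exponents in parameters $M_1,\dots,M_s$, one of which is $t$. If $S\ne\emptyset$, then eventually $\Psi$ is admissible and the minimisers of $\Psi$ and of $\Psi+\langle c,x\rangle$ both have $x\in\operatorname{ri}S$.*

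**PROOF:** We first explain how to adjoin new variables $y$, ranging over a Euclidean space or over $\Omega_t$, to an admissible $\Phi(z)$. Let
$$F(z,y)=\ell(z,y)+|y|^2,$$
where $\ell$ is a sum of maxima of quadratic polynomials. Let $J\ge2$ be at least the number of quadratic monomials occurring in $\ell$, counted with repetition. Write each of them as $2\rho\zeta\zeta'$, where the variable $\zeta$ is an old one if possible. Then
$$2\rho\zeta\zeta'=(J\rho\zeta+\zeta'/J)^2-(J\rho\zeta)^2-(\zeta'/J)^2 .$$
Add the last two squares to every member of the maximum containing this monomial, and subtract them outside it. This puts $F$ in the shape (9), apart from the signs of the $\gamma_i$.

If no monomial is a product of two new variables, each new variable has $\gamma_i\ge1-1/J$. These $\gamma_i$ remain positive if such monomials do occur but have sufficiently small coefficients. Assume that we are in one of these two cases. Then $F(z,\cdot)$ is strongly convex, uniformly in $z$, so its minimiser $y(z)$ is continuous. Also $N\Phi+F$ is admissible for all $N$ at least some $N_0$.

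Let $\bar z$ minimise $\Phi$, and let $(z_N,y(z_N))$ minimise $N\Phi+F$. Since $N_0\Phi+F$ is bounded below, comparison with $(\bar z,y(\bar z))$ shows that $(N-N_0)(\Phi(z_N)-\Phi(\bar z))$ is bounded. Hence

$$z_N\to\bar z\qquad(N\to\infty).\tag{10}$$

Now the result of each operation (i)-(iii) is the minimiser of least norm of a function $\ell_0(z,\cdot)$, where $\ell_0$ is a maximum of quadratic polynomials which are affine in $y$. For (i) take $|y-q(z)|$, where $q(z)$ is the required result. For (ii) take $\max(z_i-y,0)$ or $|z_iy-1|$. For (iii) take the negative of the linear function, with $y\in\Omega_t$. As $\Lambda\to\infty$, the minimiser of
$$F(z,\cdot)=\Lambda\ell_0(z,\cdot)+|\cdot|^2$$
tends to the result of the operation. Indeed its norm is at most that of the result, and each of its limit points minimises $\ell_0(z,\cdot)$.

Start with no variables and $\Phi=0$, and hold $t$ fixed. For each operation of the first computation replace $\Phi$ by $N\Phi+F$, adjoining $N$ as the largest parameter and $\Lambda$ as the smallest. By induction, $\Phi$ is eventually admissible and its minimiser tends to the list of computed numbers. For the induction step, first take $\Lambda$ large, then use the continuity of $y(z)$ and the induction hypothesis, and finally use (10).

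Next adjoin $t$ as the smallest parameter. The coordinates of the minimiser which represent the specified results now tend to their limits. Treat the second computation in the same way as the first. We obtain an eventually admissible $\Phi$, among whose variables are vectors $\tilde w$ and $h$ which at the minimiser tend to $w^*$ and $h^*$.

So far everything is approximate. To make it exact, adjoin $w$ by means of

$$F(z,w)=\eta\sum_j\max\{f_j(w),-f_j(w),h_j\}+|w-\tilde w|^2 ,\tag{11}$$

where $\eta>0$ is small enough for the procedure above to apply. When $(\tilde w,h,\tau)=(w^*,h^*,0)$, the minimiser of $F(z,\cdot)+\tau\langle c,x\rangle$ is $w^*$. For nearby $(\tilde w,h,\tau)$ the minimiser $w$ is near $w^*$. In this region the maximum in (11) equals $|f_j(w)|$ for $j\in\mathcal J$, and equals $h_j$ otherwise.

Move $w$ to the nearest point of $Z^*$, through a distance $\delta$. By (8) the first term of (11) falls by at least $\eta\sigma\delta$. The remaining terms, $|w-\tilde w|^2+\tau\langle c,x\rangle$, have gradient of norm less than $\eta\sigma$ on the segment if the neighbourhood is small enough. Hence $\delta=0$. Thus for all $(\tilde w,h,\tau)$ in a neighbourhood of $(w^*,h^*,0)$ the minimiser lies in $Z^*$.

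Finally put $\Psi=\tau^{-1}(N\Phi+F)$. Adjoin $N$ as the largest parameter, and adjoin $1/\tau$ and then $1/\eta$ as the smallest. Apply (10) both to $F$ and to $F+\tau\langle c,x\rangle$. Eventually the minimisers of $\Psi$ and of $\Psi+\langle c,x\rangle$ both have $(\tilde w,h)$ in the required neighbourhood, and therefore have $w\in Z^*$. Each of the polynomially many steps multiplies the old expression by a parameter and adds polynomially many terms, which gives the assertion about size. □

**PROOF OF THEOREM 2:** In the expression (9) for $\Psi$, replace each square $\zeta^2$ by a new variable $p$ subject to
$$\begin{bmatrix}1&\zeta\\ \zeta&p\end{bmatrix}\succeq0 .$$
Bound each maximum above by a new variable, and do the same for the whole expression. Take the last variable as the objective. Write every variable as the difference of two non-negative ones, let $u$ be the vector of these, and let $\pi u=x$. When $\Psi$ is admissible this is a strictly feasible formulation of the problem of minimising $\Psi$. Add the constraint that $\sum u_i$ is at most a new largest parameter. By Lemma 3, statements (a) and (b) eventually hold for the resulting problem. We again call its parameters $M_1,\dots,M_s$.

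*Choice of the parameters.* Boundedness of the feasible set is automatic. The rest of (a) and (b) is a formula in the data and the parameters with two blocks of quantifiers. To see this, note that $x\in\operatorname{ri}S$ means that $x\in S$ and that for every $x'\in S$ there is $\varepsilon>0$ with $x+\varepsilon(x-x')\in S$. Also $X\succeq0$, or $X\succ0$, means that the coefficients of $\det(\zeta I+X)$ are non-negative, or positive. After clearing denominators, the number of variables, the degrees and the bit lengths are all polynomial.

By quantifier elimination, the truth of this formula depends only on the signs of certain integer polynomials in the data and the parameters. They have degree at most $\Delta$, and the absolute values of the coefficients of each have sum at most $2^\Delta$, where $\log_2\Delta$ is a fixed polynomial in the size of the format, with integer values. Put

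$$M_j=M^{(4\Delta)^{s+1-j}} .\tag{12}$$

Fix the data. The eventual sign of one of these polynomials is the sign of its lexicographically leading coefficient in $M_1,\dots,M_s$, or zero if it vanishes identically. The substitution (12) sends its monomials to distinct powers of $M^{4\Delta}$ and preserves their order. The signs are therefore the eventual ones for all large $M$, and then (a) and (b) hold.

If the data have height at most $\beta$, clearing denominators leaves integer coefficients whose absolute values have sum at most $2^{\beta\Delta+\Delta}$. This is less than $M^{4\Delta}$ when $M\ge2^\beta$, so the leading term already determines the sign.

*Removal of the large exponents.* The constraints now contain powers $M^e$, where the integer $e$ has polynomially many digits. We first represent the inequality $y\ge M^er$ for $r\ge0$. Let $\theta$ be $M$ or $1/M$ according to the sign of $e$. Pass from $0$ to $|e|$ in polynomially many steps, each of which adds one or doubles. Impose $y_0\ge r$, and for the two kinds of step impose respectively

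$$y_{k+1}\ge\theta y_k\qquad\text{or}\qquad\begin{bmatrix}r&y_k\\ y_k&y_{k+1}\end{bmatrix}\succeq0 ,\tag{13}$$

multiplying the first inequality by $M$ if $\theta=1/M$. Require $y$ to be at least the last $y_k$. This system is solvable exactly when $y\ge M^er$, and it is strictly solvable if $r>0$ and $y>M^er$. Its variables are non-negative, and working backwards we see that they are bounded when $r$ and $y$ are. The condition $0\le y\le M^er$ is represented in the same way, as $r\ge M^{-e}y$.

Apart from $u\ge0$, each constraint block can be written as a sum of polynomially many terms $\pm\rho M^erW$. Here $r$ is $1$ or one of the $u_i$, $W$ is a nonzero positive semidefinite matrix of zeros and ones, and $\rho$ is an everywhere positive polynomial in the data. For the last point, use $\rho=(1+\rho+\rho^2)-(1+\rho^2)$. In each term replace $M^er$ by a new variable $y$. Impose $0\le y\le M^er$ if the sign is plus and $y\ge M^er$ if it is minus, by means of (13).

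The result is problem (Q). Its feasible set projects onto the previous one, so (b) is preserved. A strictly feasible point lifts to a strictly feasible point, on taking each $y$ close to $M^er$ on the appropriate side. The old variables are bounded, hence so are the $y$ with a plus sign. Taking traces of the constraints bounds those with a minus sign, and then the variables of (13) are bounded too. This proves (a). Every step depends only on the format and takes polynomial time. □

### 4. A STRICTLY FEASIBLE SYMMETRIC DUAL PAIR

We shall apply Theorem 2 to a problem whose objective is constant on its feasible set. Such a problem is obtained by taking an exact dual twice. The argument is that of Ramana [12, 14], written so as not to enlarge the blocks. For second-order cones the existence of an exact dual of the same kind is due to Hu [6].

**LEMMA 4.** *There is a uniform construction, not involving $M$, of a problem (P0) of the form (P) with the following property. If $\inf(P)$ is finite, then (P0) is feasible and its objective equals $\inf(P)$ at every feasible point.*

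**PROOF:** We work in the space $\mathcal E$ of symmetric matrices with the block structure of (7). Let $n$ be their order and $K$ the positive semidefinite cone of $\mathcal E$. Let the $E_j$ be the matrix units within the blocks and their negatives. For a convex cone $Q\subset K$ put
$$\mathcal T(Q)=\Big\{\sum_j(E_jU_j+U_jE_j^T):\ U_j\in K,\ \sum_jU_j\in Q\Big\}.$$
Let $\mathcal N$ be the common kernel of the matrices in $Q$. We claim that $\mathcal T(Q)$ consists of those $W\in\mathcal E$ whose quadratic form vanishes on $\mathcal N$. One inclusion holds because each $U_j$ annihilates $\mathcal N$. For the other, take $U\in Q$ with kernel $\mathcal N$, let $U^+$ be its pseudoinverse, and put $E=(I-\tfrac12UU^+)WU^+$. Then $W=EU+UE^T$. Write $E=\sum\rho_jE_j$ with $\rho_j\ge0$ and take $U_j=\rho_jU$.

Now let
$$Q_0=\{0\},\qquad Q_{k+1}=K\cap(L^\perp+\mathcal T(Q_k)).$$
Since $Q_k\subset\mathcal T(Q_k)$, the common kernels $\mathcal N_k$ decrease. Each determines the next, so $\mathcal N_{n+1}=\mathcal N_n$. Every $X\in L\cap K$ has range in $\mathcal N_k$ for all $k$. For if this holds for $k$, then $X$ is orthogonal to $\mathcal T(Q_k)$, hence to $Q_{k+1}$, and so it holds for $k+1$.

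Let $\mathcal E'$ consist of the matrices in $\mathcal E$ with range in $\mathcal N_n$. The orthogonal complement of $L\cap\mathcal E'$ is $L^\perp+\mathcal T(Q_n)$. A positive semidefinite matrix of $\mathcal E'$ in this complement belongs to $Q_{n+1}$, so it annihilates $\mathcal N_n$ and is zero. Hence $L\cap\mathcal E'$ contains a matrix positive definite on $\mathcal N_n$. By conic duality in $\mathcal E'$, the dual cone of $L\cap K$ is $L^\perp+\mathcal T(Q_n)+K$. Since (P) is feasible, it follows that

$$\gamma\le\inf(P)\iff\operatorname{diag}(-\gamma,c,0)\in L^\perp+\mathcal T(Q_n)+K .\tag{14}$$

The description of $Q_{k+1}$ uses that of $Q_k$ only once. The right side of (14) is therefore a system of polynomial size, with the permitted block orders and with coefficients affine in the data.

The minimum of $-\gamma$ over this system is $-\inf(P)$. Applying (14) to this new problem gives a second system, which is solvable exactly when $\gamma\ge\inf(P)$. Let (P0) minimise $\gamma$ subject to both systems. □

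Apply Theorem 2 to problem (P0). Let $d^Tu$ be the objective of (P0) evaluated at $\pi u$. Our symmetric pair is the following.

**Problem (P1)**

$$\begin{aligned}\text{minimise }\ &(\hat c+d)^Tu-\langle\hat b,y\rangle\\ &\hat Au-\hat b\in\hat K,\qquad \hat c-\hat A^Ty\ge0,\\ &u\ge0,\quad y\in\hat K.\end{aligned}$$

**Problem (D1)**

$$\begin{aligned}\text{maximise }\ &\langle\hat b,y'\rangle-\hat c^{\,T}u'\\ &\hat c+d-\hat A^Ty'\ge0,\qquad \hat Au'-\hat b\in\hat K,\\ &y'\in\hat K,\quad u'\ge0.\end{aligned}$$

This is a pair of the form (P), (D), with constraint matrix $\operatorname{diag}(\hat A,-\hat A^T)$. Suppose that $\inf(P)$ is finite and that $M$ is sufficiently large.

By Theorem 2(a) the constraints on $u$ and $u'$ can be satisfied strictly. Since the feasible set of (Q) is bounded, there is no nonzero $u\ge0$ with $\hat Au\in\hat K$. The theorem of the alternative then gives a positive definite $y$ with $\hat A^Ty<0$. A large multiple of it satisfies strictly the constraints on $y$ and on $y'$. Thus (P1) and (D1) are both strictly feasible.

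Let $u_0$ minimise $\hat c^{\,T}u$, and let $u_1$ minimise $(\hat c+d)^Tu$, on the feasible set of (Q). By Theorem 2(b) and Lemma 4, $d^Tu_0=d^Tu_1=\inf(P)$. The two minimising properties now give $\hat c^{\,T}u_0=\hat c^{\,T}u_1$. Problem (P1) separates in $u$ and $y$, and by conic duality the largest value of $\langle\hat b,y\rangle$ in it is $\hat c^{\,T}u_0$. Therefore

$$\min(P1)=(\hat c+d)^Tu_1-\hat c^{\,T}u_0=\inf(P).\tag{15}$$

If (P) has rational data then so has (P0), and a bound $\beta$ for its height, polynomial in the length of the input, can be computed. We may then take $M=2^\beta$. We have proved our main result.

**THEOREM 3.** (Strong duality) *The symmetric dual pair (P1), (D1) is obtained from problem (P) by a uniform construction. Suppose that $\inf(P)$ is finite. Then, for all $M$ beyond a threshold depending on the data, both problems are strictly feasible, both have optimal solutions, and*
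$$\min(P1)=\max(D1)=\inf(P).$$
*If the data of (P) are rational, such a pair with rational data can be computed in time polynomial in the length of the input.*

For real data the threshold must depend on the data. The value of a strictly feasible pair varies continuously with its coefficients, whereas the minimum of $-x$ subject to $0\le x\le1$, $ax\le0$ jumps at $a=0$.

If (P) has an optimal solution there is another choice for (P0). We may minimise $\gamma$ subject to the constraints of (P), the system (14) and the equation $\gamma=\langle c,x\rangle$. The feasible set of this problem projects onto the optimal set of (P), and its relative interior projects onto the relative interior of that set. Theorem 2(b) then gives the following.

**COROLLARY 1.** *Suppose that problem (P) has an optimal solution and that (P0) is chosen in this way. Then Theorem 3 remains valid. Moreover, for $M$ as in that theorem, a linear map depending only on the format carries every optimal solution of (P1) into the relative interior of the optimal set of (P).*

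### 5. SPECIAL CASES

We first return to square roots. Let $B$ and $C$ be positive semidefinite matrices. The Wolfe type primal problem of [10, section 4] is the following.

**Problem (P2)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+\sqrt{x^TBx}-y^T\nabla_2k(x,y)\\ &\nabla_2k(x,y)-Cz\le0,\qquad z^TCz\le1,\qquad x\ge0.\end{aligned}$$

Take $k(x,y)=-x+xy_1+y_2$, $B=0$ and $C=I$. The constraints $0\le x\le z_1$, $z_2\ge1$, $z^Tz\le1$ force $x=0$, so the minimum is $0$. The Wolfe type dual maximises $v_2-\sqrt{v_1^2+v_2^2}$ subject to $v_1\ge1$, $v_2\ge0$, and does not attain its supremum $0$. Thus the Hessian condition of [10] cannot simply be omitted.

Suppose however that $k$ is any convex-concave quadratic polynomial and that all coefficients are rational. Then $k-y^T\nabla_2k$ is a convex quadratic and $\nabla_2k$ is affine. Symmetric elimination gives $B=\sum\delta_jl_jl_j^T$ with rational $l_j$ and rational $\delta_j>0$. The inequality $\sqrt{x^TBx}\le r$ holds exactly when there are $p_j$ with
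$$\begin{bmatrix}r&l_j^Tx\\ l_j^Tx&p_j\end{bmatrix}\succeq0,\qquad\sum_j\delta_jp_j\le r .$$
Convex quadratics are treated similarly, so (P2) takes the form (P) with blocks of order at most two. Conversely a symmetric matrix $X$ of order two is positive semidefinite exactly when
$$\sqrt{(X_{11}-X_{22})^2+4X_{12}^2}\le X_{11}+X_{22}.$$
Since uniform constructions introduce no larger blocks, we obtain the following.

**COROLLARY 2.** *A second-order cone program with rational data and finite value can be converted in polynomial time into a symmetric dual pair of second-order cone programs which are both strictly feasible and both attain that value. This applies to problem (P2), with no Hessian condition, whenever $k$ is a convex-concave quadratic, the coefficients are rational and the value is finite.*

Support functions appear in the general case too. Let $\Gamma$ be the compact convex feasible set of problem (Q) and let $s(\cdot\mid\Gamma)$ be its support function. Equation (15) reads
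$$\inf(P)=s(-\hat c\mid\Gamma)-s(-\hat c-d\mid\Gamma).$$
As in the pairs of [10], one support function enters with each sign. Here the subtraction cancels the cost of the penalty and leaves the value of (P).

Finally, suppose that $L$ and $L^\perp$ contain positive semidefinite matrices $X$ and $Y$ with $X+Y\succ0$. Take a common orthonormal basis of eigenvectors, with weight one on the range of $X$ and weight zero on the range of $Y$. This basis satisfies hypothesis (H). When $L$ consists of diagonal matrices such a pair always exists, by the theorem of Goldman and Tucker [5]. Fractional weights in Theorem 1 therefore occur only when strict complementarity fails, and never in linear programming.
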